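# On the Decidable Extensions of Quantifier-Free Separation Logic by MSO-Definable Predicates, over Finite and Infinite Universes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which heap predicates can be added to quantifier-free Separation Logic, with any number $k\ge1$ of record fields and unrestricted boolean and separating connectives, without losing decidability. We consider an arbitrary finite set of predicates definable in monadic second-order logic, over locations that carry only equality. For finite universes, satisfiability is either PSPACE-complete or undecidable. It is decidable exactly when every formula of the extension is equivalent to a formula of Bernays-Schönfinkel-Ramsey Separation Logic. For the countably infinite universe, it is decidable exactly when every formula is equivalent to a first-order formula. In both cases, the separating connectives can therefore be eliminated from every such extension that is decidable. The two frontiers differ: the predicate "no two cells have the same first field" keeps infinite satisfiability decidable and makes finite satisfiability undecidable.

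## 1 Introduction

Separation Logic [12, 21] is an assertion language for programs that allocate and update memory. The logic $\mathsf{SL}^k$ describes *heaps*, which are finite sets of memory cells with $k$ fields each. It has two connectives besides the classical ones: (i) the *separating conjunction*, which splits the heap in two, and (ii) the *magic wand*, which quantifies over extensions of the heap. The quantifier-free fragment is decidable, however these connectives are nested [3]. It says little about cells that no variable names, so it is often extended by predicates for lists, trees, sharing or uniqueness. Some of these preserve decidability and others do not.

The positive results share a method. One shows that every formula is equivalent to a boolean combination of a few first-order patterns, called *test formulae*, so that the separating connectives disappear. Echenim, Iosif and Peltier [7] carried this out for every $k$ and used it to study $\mathsf{BSR}(\mathsf{SL}^k)$, the prenex formulae with prefix $\exists^*\forall^*$. They also allowed the universe of locations to be finite, which models a bounded memory, and found that decidability then calls for stronger restrictions. Two questions follow. Is there a decidable extension that the method cannot reach? And how much is lost when the memory is finite?

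**Our contributions.** Let $\mathsf{QF}(\mathcal P)$ be quantifier-free $\mathsf{SL}^k$ extended by a fixed finite set $\mathcal P$ of predicates. The predicates are invariant under renaming of locations and do not depend on the universe.

1. If $\mathcal P$ is definable in monadic second-order logic (MSO), then *finite* satisfiability for $\mathsf{QF}(\mathcal P)$ is PSPACE-complete or undecidable. It is decidable iff every formula is equivalent, on finite universes, to a $\mathsf{BSR}(\mathsf{SL}^k)$ formula (Theorem 1).
2. Under the same hypothesis, *infinite* satisfiability is decidable iff every formula is equivalent, on the infinite universe, to a first-order formula (Theorem 2). This holds for strictly more sets $\mathcal P$ than in the finite case.
3. Without any definability hypothesis, both problems are undecidable if some predicate has arbitrarily large models and all its models consist of cells reachable from its arguments (Corollary 2).

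Neither direction of these equivalences is formal, because $\mathsf{BSR}(\mathsf{SL}^k)$ is itself undecidable for $k\ge2$ [7].

The proofs isolate three obstacles to decidability: (i) the logic can follow a pointer out of an unnamed cell, (ii) it can compare cells in two independent ways, and (iii) it can tell infinitely many cell contents apart. The last one is fatal only in finite universes, where the free locations can serve as a counter.

**Related Work.** Test formulae go back to Lozes [16] and were extended to $\mathsf{SL}^1$ with one quantified variable in [5]. Brochenin, Demri and Lozes [2] proved full $\mathsf{SL}^1$ undecidable on the infinite universe by using the wand to compare cardinalities, an idea that we adapt in §5.1. The prenex fragment of $\mathsf{SL}^1$ is decidable [8].

The closest work is by Demri, Lozes and Mansutti [6], for $k=1$ and the infinite universe. They show that adding list segments, or just paths of lengths 2 and 3, makes the quantifier-free logic undecidable, whereas paths of length 2 alone are harmless. Lemma 6 follows their technique of storing variables in cells and copying them across the wand. Here these cells must first be extracted from an unknown predicate. A large class of inductive predicates is known to be MSO-definable [11].

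Section 6 uses the theorem of Cherlin, Harrington and Lachlan [4] on $\aleph_0$-categorical $\aleph_0$-stable structures. The alternative between trees and grids in that section is modelled on work of Baldwin and Shelah [1] and of Lachlan [14]. Lemma 12 is a form of the triviality studied in [13].

## 2 Preliminaries

Fix $k\ge1$ and a countably infinite set $\mathbb L$ of *locations*. A *cell* is a tuple in $\mathbb L^{k+1}$. Its first component is its *address* and the others are its *fields*. A *heap* is a finite set of cells with distinct addresses. We write $\mathrm{dom}(h)$ for its addresses, $\mathrm{loc}(h)$ for all its locations, $h|_X$ for its cells with address in $X$, and $h+c$ for the disjoint union $h\uplus\{c\}$. A location is *fresh* if it occurs in none of the finitely many objects under discussion. A permutation *fixes* a set if it fixes each element of it.

Let $\Gamma$ be the group of permutations of $\mathbb L$ that fix a finite set $K$. Suppose that $\Gamma$ acts on some set, and that an element $x$ is fixed by all members of $\Gamma$ that fix some finite set. Then there is a least such set, the *support* $\mathrm{supp}(x)\subseteq\mathbb L\setminus K$ [19]. An element with nonempty support has an infinite orbit. In an equivariant image of an invariant subset of $\mathbb L^n$, supports have size at most $n$. Moreover, the number of elements supported in a given set of size $t$ is polynomially bounded in $t$.

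We use the following facts.

- **(F1)** Over a set with equality, constants and unary predicates, an MSO formula of quantifier depth $q$ counts the elements of each atomic type only up to $2^{O(q)}$ [15].
- **(F2)** Let $T_d$ be the tree of words over $\mathbb N$ of length at most $d$. Its weak MSO theory is decidable, uniformly in $d$ [20]. If the parameters of a weak MSO formula lie in a finite prefix-closed set $S$, its truth is an MSO property of $S$. This follows by composition, since $T_d$ arises from $S$ by attaching to each node a forest that depends only on its depth.
- **(F3)** On finite structures of bounded tree-depth, every MSO formula is equivalent to a first-order formula [9, 10].
- **(F4)** No first-order sentence separates long paths from disjoint unions of a long path and a long even cycle. First-order satisfiability over finite graphs is undecidable [15].

### 2.1 Separation Logic

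A *structure* consists of a universe $U$, a store that maps variables to $U$, and a heap $h$ *in* $U$, meaning $\mathrm{loc}(h)\subseteq U$. The universe is either $\mathbb L$ or a finite nonempty subset of $\mathbb L$.

Formulae of $\mathsf{SL}^k$ are built from $\top$, $\mathsf{emp}$, $x=y$ and $x\mapsto(y_1,\dots,y_k)$ using $\neg$, $\wedge$, $\exists$, $*$ and $\mathrel{-\!\!*}$. The atom $\mathsf{emp}$ holds of the empty heap, and $x\mapsto\mathbf y$ of the heap that consists of exactly this cell. The formula $\varphi*\psi$ holds if $h$ is the disjoint union of a model of $\varphi$ and a model of $\psi$. We work with the *septraction* $\varphi\multimap\psi$, defined as $\neg(\varphi\mathrel{-\!\!*}\neg\psi)$. It holds if some heap $g$ in $U$, disjoint from $h$, satisfies $\varphi$ while $h\uplus g$ satisfies $\psi$.

By [7], each quantifier-free formula is equivalent, in both kinds of universes, to a boolean combination of first-order test formulae. Hence prenex $\mathsf{SL}^k$ has the expressive power of first-order logic over $(U,h)$.

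**Definition 1.** A *heap predicate* of arity $n$ is a set of pairs $(\mathbf a,h)$, with $\mathbf a\in\mathbb L^n$, that is invariant under permutations of $\mathbb L$. It is *MSO-definable* if an MSO formula defines it in the finite structure with domain $\mathrm{loc}(h)\cup\mathbf a$ and relation $h$.

Throughout, $\mathcal P$ is a fixed finite set of heap predicates, and $\mathsf{QF}(\mathcal P)$ is quantifier-free $\mathsf{SL}^k$ with the additional atoms $P(\mathbf x)$, for $P\in\mathcal P$. MSO-definability is assumed only where stated.

A *ground* formula is a formula of $\mathsf{QF}(\mathcal P)$ whose variables are replaced by locations, called its *names*. It is evaluated in universes that contain its names. By a case split on the equalities between variables, questions of satisfiability and definability reduce to ground formulae, and conversely.

The properties $\mathsf{alloc}(u)$, $|h|=n$ and $|U|\ge n$ are expressible [7]. For a finite set $X$, let $\mathsf{free}(X)$ say that no member of $X$ is allocated, and put
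$$\mathsf{cell}(u):=|h|=1\wedge\mathsf{alloc}(u),\qquad \mathsf{one}(X):=|h|=1\wedge\mathsf{free}(X),\qquad \mathsf{full}(X):=\neg(\mathsf{one}(X)\multimap\top).$$
Thus $\mathsf{full}(X)$ says that every location outside $X$ is allocated. We identify a heap $E$ with the ground formula whose only model is $E$.

A formula is *bounded* if, outside occurrences of $\mathsf{alloc}$, the left operand of each septraction prescribes the number of cells. On heaps with at most $n$ cells, a bounded formula has the same value in $\mathbb L$ as in every *large* finite universe. Here "large" means above a threshold computable from the formula and $n$.

## 3 Views of a Heap

This section describes what formulae can observe about cells that they do not name. Fix a finite set $N$ of names.

A *configuration* is a finite sequence of cells with distinct addresses, which we also regard as a heap. We write $B_I$ for the subsequence of $B$ with indices in $I$, and use juxtaposition for concatenation.

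**Definition 2.** For configurations of the same length, $B\equiv_0B'$ holds if $B_I$ and $B'_I$ satisfy the same ground atoms with names in $N$, for every $I$. Next, $B\equiv_{r+1}B'$ holds if $B\equiv_0B'$ and, for every $I$ and every configuration $B_Ic$, there is $c'$ with $B_Ic\equiv_rB'_Ic'$, and symmetrically. The relations $\approx_r$ are defined in the same way, except that corresponding cells must also have the same address. Let $\equiv$ and $\approx$ be the intersections over all $r$.

Both are equivalence relations, $\approx$ is contained in $\equiv$, and $\approx$ can be read as a relation on heaps. Both are preserved by taking corresponding subsequences, and by applying to both sides a permutation $\pi$ that fixes $N$. Moreover $B\equiv\pi B$.

**Lemma 1.** *If $B\equiv B'$ and $Bc$ is a configuration, then $Bc\equiv B'c'$ for some $c'$. The same holds for $\approx$. If $B\equiv B'$, then $B$ and $B'$ satisfy the same ground formulae with names in $N$, in the universe $\mathbb L$.*

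*Proof.* Pairs of configurations of a given length form finitely many orbits under the permutations that fix $N$. So the decreasing sequences $\equiv_r$ and $\approx_r$ stabilize on each length, which gives the first two claims. The last claim follows by induction on the formula. ∎

### 3.1 Twins

A view sets aside a bounded part of the heap, so that the addresses of the other cells no longer matter.

**Definition 3.** Let $J\supseteq N$ be finite and let $E$ be a heap with $\mathrm{dom}(E)\subseteq J$. Put $K=J\cup\mathrm{loc}(E)$ and let $\Gamma$ be the group that fixes $K$. A cell is *ordinary* if its address is outside $J$. A *view* on $(J,E)$ is an equivalence $\sim$ between configurations of ordinary cells such that:

- **(V1)** $B\sim\pi B$ for all $\pi\in\Gamma$;
- **(V2)** $\sim$ is preserved by taking corresponding subsequences, in any order;
- **(V3)** if $B\sim B'$ and $Bc$ is a configuration of ordinary cells, then $Bc\sim B'c'$ for cells $c'$ at infinitely many addresses;
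- **(V4)** $B\sim B'$ implies $EB\equiv EB'$.

Ordinary cells $b,b'$ are *twins* if $Db\sim Db'$ whenever both sides are configurations of ordinary cells.

**Lemma 2.** *Every ordinary cell $b$ has a twin at each address outside $K'=K\cup\mathrm{loc}(b)$.*

*Proof.* Call two objects *apart* if they share no location outside $K'$. A *copy* is an image under a permutation that fixes $K'$. A *candidate* is a cell with address outside $K'$. Say that $D$ *refutes* a candidate $e$ if $D$ is apart from $e$, $Db$ is a configuration, and $Db\not\sim De$. By (V1), each copy of $D$ then refutes each copy of $e$ that is apart from it.

First, a refuted candidate $e$ has a refuter with all addresses outside $K'$. Indeed, let $D$ refute $e$. Take copies $e_1,\dots,e_n$ of $e$, apart from each other and from $D$, with $n>(k+1)|D|$. By (V3), there is $D'$ with fresh addresses such that $be_1\cdots e_nD\sim be_1\cdots e_nD'$. Some $e_i$ is apart from $D'$, and $D'$ refutes it. So a copy of $D'$ refutes $e$.

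Second, some candidate is not refuted. Suppose otherwise. Up to copying there are finitely many candidates. For each, take $k+2$ refuters as above, choosing all of them pairwise apart, and let $D$ be their concatenation. By (V3), $Db\sim De$ for some candidate $e$. One of the $k+2$ refuters chosen for its orbit is apart from $e$, which contradicts (V2).

Third, an unrefuted candidate $e_1$ is a twin of $b$. Suppose $Db\not\sim De_1$. Take copies $e_2,\dots,e_n$ of $e_1$, apart from each other, from $e_1$ and from $D$, with $n-1>(k+1)|D|$. None is refuted, so $Db\sim De_i$ for $i\ge2$, and $e_1e_2\cdots e_n\sim be_2\cdots e_n$. By (V3), there is $D'$ with
$$e_1e_2\cdots e_nD\sim be_2\cdots e_nD'.$$
Then $D'b\not\sim D'e_i$ for all $i\ge2$. One of these $e_i$ is apart from $D'$, and is therefore refuted, a contradiction.

Finally, all copies of $e_1$ are twins of $b$, by (V1). ∎

**Lemma 3.** *Being twins is an equivalence relation, and replacing cells by twins preserves $\sim$-classes. If $b_1b_2\sim b'_1b'_2$ and $b_1,b_2$ are twins, then so are $b'_1,b'_2$.*

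*Proof.* Let $b'$ be a twin of both $b$ and $b''$. To compare $Db$ with $Db''$, first replace any cell of $D$ at the address of $b'$ by a twin at a fresh address, and then pass through $b'$. For the second claim, replace the cells one at a time, passing through twins at fresh addresses. For the last claim, (V3) turns a context that separates $b'_1$ from $b'_2$ into one that separates $b_1$ from $b_2$. ∎

We write $M$ for the set of twin classes. The group $\Gamma$ acts on $M$. By choosing representatives with distinct addresses, $\sim$ becomes a relation on tuples over $M$.

### 3.2 Strong Views

Write $\mathrm{supp}[h]$ for the support of the $\approx$-class of $h$, under the group that fixes $N$. It is contained in $\mathrm{loc}(h')$ for every $h'\approx h$.

**Definition 4.** $\mathcal P$ has a *pointer* if, for some $N$, there are a heap $E$, distinct locations $w,u\notin N\cup\mathrm{loc}(E)$ and a cell $b$ at $w$ such that $u\in\mathrm{supp}[E+b]$.

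For instance, let $k=1$ and take the predicate "no cell points to an allocated location". Then the cell $(w,u)$ gives a pointer, with $E=\emptyset$.

A pair $(J,E)$ as in Definition 3 is *complete* if $\mathrm{supp}[E]\subseteq J$. For such a pair, let $B\sim B'$ mean that $\pi(E\uplus B)\approx E\uplus B'$, for a permutation $\pi$ that fixes $J$ and maps the addresses of $B$ to those of $B'$, in order.

**Lemma 4.** *Suppose that $\mathcal P$ has no pointer.*

1. *For a complete pair, $\sim$ does not depend on the choice of $\pi$ and is a view, called a* strong view. *Each twin class has a member at every address outside $J$.*
2. *Every heap $h$ has a complete pair $(J,h|_J)$ with $|J|\le(k+1)|N|$, such that $J\subseteq N\cup\mathrm{loc}(h')$ for all $h'\approx h$.*

*Proof.* We first show that if the address $w$ of $b$ is outside $N\cup\mathrm{supp}[h]$, then
$$\mathrm{supp}[h+b]\subseteq\mathrm{supp}[h]\cup\{w\}.\tag{1}$$
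Suppose that $u$ violates (1). Let $\pi$ fix $N\cup\mathrm{supp}[h]$ and send $w,u$ to fresh locations. Then $\pi h\approx h$, so $\pi(h+b)\approx h+b'$ for a cell $b'$ at $\pi w$. Now $\pi u\in\mathrm{supp}[h+b']$ gives a pointer.

(1) By induction, $\mathrm{supp}[E\uplus B]\subseteq J\cup\mathrm{dom}(B)$, so the choice of $\pi$ is irrelevant. Conditions (V1), (V2) and (V4) are immediate. For (V3), choose $\pi$ to send the address of $c$ to any prescribed address outside $J\cup\mathrm{dom}(B')$, and apply Lemma 1. Applying this to a pair of twins and using Lemma 3 gives the last claim.

(2) Put $J_0=N$. As long as possible, choose $u_{i+1}\in\mathrm{supp}[h|_{J_i}]\setminus J_i$ and add it to obtain $J_{i+1}$. The process ends with a complete pair $(J_m,h|_{J_m})$, and each $u_i$ occurs in every $h'\approx h$. It remains to bound $m$.

Let $O_i=h|_{\{u_1,\dots,u_i\}}$. By (1), $\mathrm{supp}[O_i]\subseteq\{u_1,\dots,u_i\}$. We build an increasing sequence of heaps $O'_i\approx O_i$ such that no $u_j$ with $j>i$ occurs in $O'_i$. At each step, obtain the new cell, if there is one, from Lemma 1. Then exchange the later $u_j$ with fresh locations, which changes neither the $\approx$-class nor the earlier cells.

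By Lemma 1, $h|_{J_m}\approx R\uplus O'_m$ for a heap $R$ with addresses in $N$. Hence $h|_{J_i}\approx R\uplus O'_i$, and $u_{i+1}$ must be a field of $R$. So $m\le k|N|$. ∎

## 4 From First-Order Logic to Quantifier-Free Formulae

We now simulate quantifiers in $\mathsf{QF}(\mathcal P)$. The method depends on how formulae react to the address of a single unnamed cell.

**Definition 5.** Let $\theta$ be a bounded ground formula, $D$ a heap, and $W$ a finite set that contains $\mathrm{dom}(D)$ and the names of $\theta$. Let $Z(D)$ be the set of $u\notin W$ such that $D+c\models\theta$ in $\mathbb L$, for some cell $c$ at $u$. By symmetry, this set is finite or cofinite. We say that $\mathcal P$:

- *locates*, if some $Z(D)$ is finite and nonempty;
- *avoids*, if some $Z(D)$ is infinite and different from $\mathbb L\setminus W$;
- is *blind*, if it does neither.

### 4.1 Naming Cells

**Lemma 5.** *Suppose that $\mathcal P$ does not locate.*

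1. *Among configurations of a given length in which all addresses but at most one are given, each $\equiv$-class is defined by a bounded ground formula.*
2. *If $Bc$ is a configuration and the address of $c$ is outside $N$, then $Bc\equiv Bc'$ for cells $c'$ at infinitely many addresses.*
3. *If $\mathcal P$ is blind, then $\equiv$ and $\approx$ agree on configurations with the same addresses, and $\mathcal P$ has no pointer.*

*Proof.* We prove (1) and (2) for $\equiv_r$, by induction on $r$.

For (1), let the length be $n$. Since at most one address is unknown, a formula $\alpha*\beta$ can evaluate $\beta$ on any chosen $B_I$. It suffices that $\alpha$ prescribe the size of the complement and which given addresses it contains. This settles $r=0$.

For $r+1$, we must also express that $B_Ic$ lies in a given $\equiv_r$-class for some $c$. Take a set $Y$ of $(k+1)n+1$ fresh names, so that one of them does not occur in $B$. By (2) at rank $r$ and invariance, if $c$ exists then it exists with an address $y\in N\cup Y$. We use the disjunction of the formulae $\mathsf{cell}(y)\multimap\theta_y$, where $\theta_y$ comes from (1) at rank $r$.

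For (2), let $\theta$ define the class of $Bc$, with the addresses of $B$ given. Its names outside $N\cup\mathrm{dom}(B)$ can be renamed freely. So we may assume that they differ from the address of $c$ and from any chosen $v\notin N\cup\mathrm{dom}(B)$. Then $Z(B)$ is nonempty, hence infinite. If $\mathcal P$ is blind, it contains $v$.

For (3), the last remark moves each cell $c'$ provided by Lemma 1 to the address of $c$. If that address is in $N$, then $c'$ is already there, because $\mathsf{alloc}$ is expressible. So $\equiv$ implies $\approx$ when the addresses agree. In particular $\mathrm{supp}[h]\subseteq\mathrm{dom}(h)$, which excludes pointers. ∎

Hence, if $\mathcal P$ does not locate, every heap $E$ with addresses in $N$ has a view on $(N,E)$, given by $B\sim B'$ iff $EB\equiv EB'$. We call it a *weak view*. If $\mathcal P$ is blind, the weak and strong views on $(N,\emptyset)$ coincide.

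### 4.2 Registers

Suppose that $\theta,D,W$ witness that $\mathcal P$ locates [avoids]. After enlarging $W$, the set $Z(D)$ [its complement in $\mathbb L\setminus W$] is a singleton. A *register* is a heap with domain $\mathrm{dom}(D)$ that has this property. The element of the singleton is its *content*. By symmetry, every location outside $W$ is the content of some register.

We define a formula $\mathsf{reg}$ that recognizes registers among heaps with domain $\mathrm{dom}(D)$. We also define a formula $\mathsf{at}$ that holds of $D'+e$, for a register $D'$ and a cell $e$ with address outside $W$, iff that address is the content of $D'$. Write $o$ for $\mathsf{one}(W)$.

If $\mathcal P$ locates, put
$$\mathsf{reg}:=(o\multimap\theta)\wedge\neg\big((o*o)\multimap\neg(o*\neg\theta)\big),\qquad \mathsf{at}:=\theta\vee\neg\big(o\multimap(o*\theta)\big).$$
The first formula says that $\theta$ has a witness, but not at two addresses. The second says that $e$ is a witness or occupies the address that a witness needs. They are correct in $\mathbb L$ and in large finite universes.

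If $\mathcal P$ avoids, we use the finiteness of the universe. The formulae
$$\mathsf{bad}_1:=\mathsf{free}(W)*\big(|h|=|D|+1\wedge\neg\theta\big),\qquad \mathsf{bad}_2:=\mathsf{free}(W)*\big(|h|=|D|+2\wedge\neg(o*\theta)\big)$$
say that at least one, respectively two, cells $e$ with address outside $W$ have $D'+e\not\models\theta$. Put
$$\mathsf{fill}_i:=\mathsf{free}(W)\multimap(\mathsf{full}(W)\wedge\neg\mathsf{bad}_i),\qquad \mathsf{reg}:=\mathsf{fill}_2\wedge\neg\mathsf{fill}_1,\qquad \mathsf{at}:=\neg\theta\wedge\mathsf{fill}_2.$$
When the universe is filled, such a failing cell is forced exactly at the free addresses outside $W\cup Z(D')$. So these formulae are correct in large finite universes.

In these situations we say that *registers are available*.

Let $\mathsf{QF}^+$ extend ground formulae by variables and freely nested quantifiers, where variables occur only in equalities and in atoms $\mathsf{alloc}(z)$.

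**Lemma 6.** *Suppose that registers are available. For all $m,n$ and every finite $F_0$, there is a finite set $F$, disjoint from $F_0$, with the following property. Call a heap* sparse *if it has at most $n$ addresses in $F$, and restrict septractions in $\mathsf{QF}^+$ to sparse results. Then each $\mathsf{QF}^+$ sentence with at most $m$ variables can be effectively translated into a ground formula equivalent to it on sparse heaps.*

*Proof.* Let $F$ consist of $n+m+3$ disjoint *zones*, each made of $m$ disjoint renamed copies of $W$. We encode a heap $h$ and an assignment by adding to $h$ one register per variable, all in a zone $S$ disjoint from $\mathrm{dom}(h)$. The translation is indexed by $S$, and choices of zones are finite disjunctions.

Atoms are translated as follows.

- For a ground atom, discard the registers and evaluate it.
- For $\mathsf{alloc}(z)$, keep the register of $z$ and some cell outside $S$, and test $\mathsf{at}$.
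- To compare two registers, keep only them, add some cell outside their copies of $W$, and test $\mathsf{at}$ with each separately.
- To compare a register with a name $w$, keep only the register, add a cell at $w$, and test $\mathsf{at}$. The answer is false if $w$ lies in the register's own copy of $W$.

We can *copy* the assignment to another zone that has no allocated address, by adding registers there and comparing contents. This succeeds if the zone contains none of the contents. For $\exists z$, add registers in another zone, compare all except the one for $z$, and discard the old ones. For $\psi_1*\psi_2$, copy the assignment and split the heap so that each side receives one copy.

For $\psi_1\multimap\psi_2$, move the assignment to a zone $S'$ and choose a further zone $S''$ with no allocated address. Add a heap that avoids $S'$, consists of registers on $S''$, and satisfies the translation of $\psi_1$ for $S''$. Check that the two assignments agree, discard the registers of $S''$, check sparseness, and evaluate $\psi_2$. There are enough zones for $S'$ and $S''$ to avoid the contents and the addresses of any sparse result.

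A sentence starts by creating arbitrary registers in some unallocated zone. ∎

**Lemma 7.** *Let $g$ be a heap and let $\mathbf u$ list $\mathrm{loc}(g)\setminus N$. There is a bounded $\mathsf{QF}^+$ formula $\chi_g(\mathbf z)$ such that, for every $\pi$ that fixes $N$, a heap $h$ satisfies $\chi_g(\pi\mathbf u)$ iff $h\approx\pi g$.*

*Proof.* We define $\chi^r_g$ for $\approx_r$ and take $r$ large. The restriction to a list $X$ of addresses is expressed by $\top*(\forall z\,(\mathsf{alloc}(z)\leftrightarrow z\in X)\wedge\cdots)$. So $\chi^0_g$ can prescribe the domain and the atoms true in each restriction.

For $\chi^{r+1}_g$, we also require, in the restriction to each $X\subseteq\mathrm{dom}(g)$,
$$\bigwedge_c\forall\mathbf z'\,\big(|h|=1\multimap\chi^r_{g|_X+c}\big)\ \wedge\ \neg\Big(|h|=1\multimap\bigwedge_c\neg\exists\mathbf z'\,\chi^r_{g|_X+c}\Big).$$
Here $c$ ranges over the cells with address outside $X$, up to permutations that fix $N\cup\mathrm{loc}(g)$. The variables $\mathbf z'$ stand for the new locations of $c$, and range over distinct locations outside $N$ and $\mathbf z$. ∎

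We use $\chi_g$ only after discarding all but a bounded number of cells. For large $n$, the sparseness restriction of Lemma 6 does not affect it.

**Lemma 8.** *If $\mathcal P$ has a pointer, there are a finite set $F_0$ and a partial map that assigns to cells a* target *outside $F_0$, such that:*

1. *for all $w,u\notin F_0$, some cell at $w$ with locations in $F_0\cup\{w,u\}$ has target $u$;*
2. *"the cell at $z$ has target $z'$" is defined by a bounded $\mathsf{QF}^+$ formula that first discards all other cells.*

*Proof.* Let $E,b,w,u$ be as in Definition 4, and put $F_1=(N\cup\mathrm{loc}(E+b))\setminus\{w,u\}$. For distinct $w',u'\notin F_1$, let $b[w',u']$ be $b$ with $w,u$ renamed to $w',u'$. Say that a cell $c$ at $w'$ *codes* $u'$ if $E+c\approx E+b[w',u']$. Then $u'$ is the only element of $\mathrm{supp}[E+c]$ outside $F_1\cup\{w'\}$, so it is unique. Coding is definable: keep the cell, add $E$, and apply Lemma 7.

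Choose $o'\notin F_1$ and put $F_0=F_1\cup\{o'\}$. A cell at $w'\notin F_0$ has target $u'\notin F_0$ if it codes $u'$. It has target $w'$ if it codes $o'$. ∎

Given a view, let $R$ be a union of $\sim$-classes of pairs, and let $p_1,\dots,p_r\in M$. For a heap $h$ of ordinary cells, let $\mathcal G(h)$ be the structure on the cells of $h$ with the relation $R$ and one unary predicate for each twin class $p_i$.

**Lemma 9.** *Consider a weak view, or a strong view when registers are available. For every first-order sentence $\psi$, one can compute a finite set $Y\supseteq K$ and a ground formula that expresses $\mathcal G(h)\models\psi$ on heaps with no address in $Y$. For weak views, this holds in $\mathbb L$ and in large finite universes.*

*Proof.* By Lemma 3, being twins is a union of $\sim$-classes of pairs. The heap $E$, and a fixed member of $p_i$, can be added by a septraction whenever they are needed. So for strong views the claim follows from Lemmas 6 and 7.

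For weak views, Lemma 5 defines $R$, the unary predicates, and a formula $\mathsf{tw}$ for twins, as long as at most one address is unnamed. We therefore move each quantified cell to a named address.

For each quantifier, reserve $k+2$ disjoint pairs $(y,y')$ of names in $Y$. The formula $\exists z\,\psi'$ holds if $\psi'$ holds for a cell already moved, or if, for one of the reserved pairs,
$$\big((\mathsf{cell}(y)*\mathsf{cell}(y'))\wedge\mathsf{tw}\big)\multimap\Big(\big((\mathsf{cell}(y')*\mathsf{one}(Y))\wedge\mathsf{tw}\big)*\psi'_y\Big).$$
Here $\psi'_y$ is the translation in which $z$ denotes the cell at $y$. The displayed formula replaces one unnamed cell by a twin at $y$, which preserves $\mathcal G(h)$ up to isomorphism. Every cell can be replaced in this way, by Lemma 2, since some reserved pair does not occur in it. ∎

## 5 Finite Universes

**Definition 6.** If $\mathcal P$ has no pointer, the *colours* for $N$ are the twin classes of the strong view on $(N,\emptyset)$. We call $\mathcal P$ *flat* if it has no pointer and, for each $N$, only finitely many colours.

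### 5.1 Undecidability

**Proposition 1.** *If $\mathcal P$ is not flat, then finite satisfiability for $\mathsf{QF}(\mathcal P)$ is undecidable, and some formula has no first-order equivalent on finite universes.*

*Proof.* We first give cells *values*. If there is a pointer, then $\mathcal P$ is not blind, so registers are available. The value of a cell is then its target. Otherwise, choose $N$ with infinitely many colours, and let the value be the colour. Lemma 9 applies to this view, as a weak view if $\mathcal P$ is blind and as a strong view if not.

Fix distinct values $p_1,\dots,p_r$, a *filler* value and a *scratch* value. All other values, and the cells that carry them, are *auxiliary*. By Lemmas 4, 6, 8 and 9, there is a finite set $Y$ such that, in large finite universes $U$:

- the first-order properties of values used below are expressible on heaps with no address in $Y$;
- a value carried by some cell in $U$ can be placed at every address of $U\setminus Y$;
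- the number of such values is unbounded as $U$ grows.

We require $U$ to be large. We also require the initial heap and all extensions to consist of cells that have values and addresses outside $Y$. "Full" and "free" refer to $U\setminus Y$.

Let $x_i$ be the number of cells with value $p_i$. For a set $I$ of fixed values, let $x_I$ be the number of cells with value in $I$. The formula
$$\mathsf{del}_I(\alpha):=(\text{all values are in }I)*(\text{no value is in }I\wedge\alpha)$$
evaluates $\alpha$ after deleting exactly these cells.

*Counting.* An auxiliary cell is *lonely* if no other cell has its value. Put
$$\mathsf{pair}:=\top\multimap(\text{no cell is lonely}).$$
It holds iff there are at least as many free addresses as lonely cells. Thus, on a full heap with $s$ lonely cells, $\mathsf{del}_I(\mathsf{pair})$ says that $x_I\ge s$.

Let $\mathsf{gt}(I,I')$ delete all filler and auxiliary cells, and then assert that such cells can be added so that the heap is full and satisfies $\mathsf{del}_I(\mathsf{pair})\wedge\neg\mathsf{del}_{I'}(\mathsf{pair})$. Here $I,I'$ do not contain the filler. This formula implies $x_I>x_{I'}$. The converse holds if $x_{I'}+1$ lonely cells can be added after the deletion.

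*Room.* The initial heap is required to use only $p_1,\dots,p_r$. Put $\Sigma=\sum_ix_i$. We require that it can be made full, by filler and auxiliary cells, so that $\mathsf{del}_{\{p_1,\dots,p_r\}}(\mathsf{pair})$ fails. This says exactly that $\Sigma+1$ lonely cells can be added. So $\mathsf{gt}$ correctly compares sums of the $x_i$. We use it to require also that $\Sigma>2x_i$ for all $i$.

*Products.* Suppose that auxiliary cells have been added to the initial heap. Let $\alpha$ be one of $\top$, "all values are equal" and "all values are distinct". Let $\mathsf{big}(\alpha,i)$ assert that the following steps are possible:

1. add filler cells until the heap is full;
2. delete a set of auxiliary cells that satisfies $\alpha$;
3. add scratch cells until the heap is full;
4. verify $\mathsf{gt}(\{\text{scratch}\},\{p_i\})$.

This implies that some set of more than $x_i$ auxiliary cells satisfies $\alpha$. Conversely, given such a set, delete exactly $x_i+1$ of its cells. The last step then has at least $\Sigma-x_i\ge x_i+1$ addresses at its disposal, so it succeeds.

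It follows that $x_c<x_ax_b$ holds iff auxiliary cells can be added so that
$$\mathsf{big}(\top,c)\wedge\neg\mathsf{big}(\text{equal},a)\wedge\neg\mathsf{big}(\text{distinct},b).$$
Indeed, this asks for more than $x_c$ cells, with at most $x_b$ values, each used at most $x_a$ times. There is room for $x_c+1$ cells and $x_b$ values.

We can thus express all boolean combinations of $x_i=1$, $x_I>x_{I'}$ and $x_c<x_ax_b$. Their solvability in $\mathbb N$ is undecidable, since they encode Diophantine equations [17]. The condition $\Sigma>2x_i$ is harmless after adding three unconstrained unknowns, and the room requirement is met by enlarging $U$.

Finally, consider heaps in which the cells of value $p_1$ differ only by renaming their address, and likewise for $p_2$. In sufficiently large universes, $\mathsf{gt}(\{p_1\},\{p_2\})$ compares the two numbers. By (F1), no first-order formula does this. ∎

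### 5.2 Flat Predicates

Let $\mathcal P$ be flat. Each colour has a finite orbit, hence empty support. So the colour of a cell depends only on its pattern of equalities over $N$.

**Lemma 10.** *In every strong view, two ordinary cells are twins iff they have the same colour.*

*Proof.* Twins have the same colour. Indeed, any context for the view on $(N,\emptyset)$ can be moved to fresh addresses by Lemma 2, and $E$ can be discarded on both sides of $\approx$.

Conversely, let $b,b'$ have the same colour and suppose $Db\not\sim Db'$. Let $T$ consist of $t$ twins of $b$ followed by $t$ twins of $b'$, at fresh addresses. Let $T'$ have the same addresses and consist of renamings of one cell of this colour. Choose them to share no location outside $N$ with each other or with $J$.

Since all colours agree, $T\approx T'$. By Lemma 1, $T\uplus E\uplus D\approx T'\uplus H$ for a heap $H$ with $|E|+|D|$ cells. For $t>(k+1)|H|$, there are $i\le t<j$ such that $T'_i$ and $T'_j$ share no location outside $N$ with $H$. Let $\pi$ exchange these two cells and fix all other locations. Then
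$$\pi(E\uplus D+T_i)\approx\pi(H+T'_i)=H+T'_j\approx E\uplus D+T_j .$$
So $DT_i\sim DT_j$, which contradicts $Db\not\sim Db'$. ∎

A heap is *$C$-flat* if each field of each cell lies in $C$ or equals the address of that cell. Put $\kappa=(k+1)^2|N|+k+1$.

**Lemma 11.** *Let $U\supseteq N$ be finite, with $|U|\ge\kappa$.*

1. *Suppose that $h$ is in $U$ and that $h\uplus g$ is $\approx$-equivalent to a heap in $U$. Then $h\uplus g\approx h\uplus g^*$ for a $C$-flat heap $g^*$ in $U$, where $N\subseteq C\subseteq U$ and $|C|\le\kappa$.*
2. *Heaps in $U$ that are $\approx$-equivalent satisfy the same ground formulae with names in $N$, in the universe $U$.*

*Proof.* (1) Take the complete pair $(J,E)$ that Lemma 4 gives for $h\uplus g$. Then $J\subseteq U$ and $|K|\le(k+1)^2|N|$. Choose $\pi$ that fixes $J\cup\mathrm{loc}(h|_J)$ and maps $K$ into $U$. Choose $\Omega\subseteq U\setminus\pi K$ of size $k+1$, and put $C=\pi K\cup\Omega$.

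By Lemma 4 and renaming, each colour occurs at each address $w\notin N$ with fields in $N\cup\Omega\cup\{w\}$. Let $g^*$ consist of $\pi(g|_J)$ and, for each ordinary cell of $g$, such a cell with the same address and colour.

Let $B$ and $B^*$ be the ordinary parts of $h\uplus g$ and $h\uplus g^*$. The pair $(J,\pi E)$ is complete, and $\pi B$ has the same colours as $B^*$. By Lemma 10, $\pi B\sim B^*$ in its view. Using $\pi^{-1}$ in the definition of $\sim$ gives $E\uplus B\approx\pi E\uplus B^*$, as required.

(2) We use induction on the formula. For a septraction, Lemma 1 gives a matching extension in $\mathbb L$, and (1) brings it into $U$. ∎

**Theorem 1.** *Let $k\ge1$ and let $\mathcal P$ be a fixed finite set of MSO-definable heap predicates. The following are equivalent:*

1. *finite satisfiability for $\mathsf{QF}(\mathcal P)$ is decidable;*
2. *it is PSPACE-complete;*
3. *on finite universes, every formula is equivalent to a $\mathsf{BSR}(\mathsf{SL}^k)$ formula;*
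4. *on finite universes, every formula is equivalent to a first-order formula;*
5. *$\mathcal P$ is flat.*

*Proof.* Clearly (2) implies (1), and (3) implies (4). By Proposition 1, each of (1) and (4) implies (5). Assume (5), and let $\varphi$ be a ground formula with names in $N$.

Suppose $|U|\ge\kappa$. By Lemma 11, each septraction may be restricted to $C'$-flat extensions with $|C'|\le\kappa$. The union of a $C$-flat and a $C'$-flat heap is $(C\cup C')$-flat. A $C$-flat heap is described by $|C|$ locations and by $(|C|+1)^k$ sets of addresses, one for each way of filling the fields. Hence, for $|C|\le\kappa$, the truth of $\varphi$ on $C$-flat heaps is expressed by an MSO formula over $(U,=)$ in these parameters. Its quantifier depth $q$ is polynomial in the size of $\varphi$.

*(5) implies (2).* Hardness holds already without predicates [3, 7]. For membership, $\varphi$ has a model with universe $U$ iff the empty heap satisfies $\top\multimap\varphi$. By (F1), it suffices to consider universes of at most exponential size.

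Up to isomorphism, a $C$-flat heap in $U$ is given by $|U|$, its cells at $C$, and the number of addresses outside $C$ in each of the sets. We write these numbers in binary. Splits and flat extensions can be enumerated in this representation. A location that joins $C$ is taken from one of the sets or from the free locations. By (F1), an atom can be evaluated after capping the numbers at a constant. So recursive evaluation uses polynomial space. Universes smaller than $\kappa$ are handled by direct enumeration.

*(5) implies (3).* Let $h$ satisfy $\varphi$ in $U$, with $|U|\ge\kappa$. Apply the construction of Lemma 11 to the pair $(\emptyset,h)$, with $\pi$ the identity, using one fixed pattern per colour outside $C$. By (F1), the truth of $\varphi$ depends only on:

- the pair $(J,E)$ and the set $C$, up to a permutation that fixes $N$;
- the colour of the cell at each location of $C\setminus J$, or its absence;
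- the number of addresses outside $C$ of each colour, and of free locations outside $C$, capped at $2^{O(q)}$.

These data take finitely many values. Each is expressed by an $\exists^*\forall^*$ formula, since lower bounds on the numbers are existential and upper bounds are universal. Each structure smaller than $\kappa$ also has an $\exists^*\forall^*$ description. The disjunction of the descriptions of the models of $\varphi$ is equivalent to $\varphi$. ∎

## 6 The Infinite Universe

If $\mathcal P$ does not locate, call the weak views *admissible*. If it locates and has no pointer, call the strong views admissible. A view *fits* $h$ if $E=h|_J$ and $|J|\le(k+1)|N|$. In both cases, every heap is fitted by an admissible view, for every $N$.

Given a view, make $M$ a relational structure with one relation for each $\sim$-class of tuples. By (V3) and Lemma 3, $\sim$ is a back-and-forth system. So two tuples are related by $\sim$ iff an automorphism of $M$ maps one to the other. All relations are $\Gamma$-invariant, so $M$ is interpretable in $(\mathbb L,=)$ with parameters $K$. Hence $M$ is finite, or $\aleph_0$-categorical and $\aleph_0$-stable.

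Recall that $M^{eq}$ has one *sort* for each quotient of a power of $M$ by an automorphism-invariant equivalence. For finite $A\subseteq M^{eq}$, the set $\mathrm{acl}(A)$ consists of the elements with a finite orbit under the automorphisms that fix $A$. We call such sets *closed*. A *conjugate over $Z$* is an image under an automorphism that fixes $Z$.

By [4], $\aleph_0$-categorical $\aleph_0$-stable structures have finite rank and are one-based. Together with existence and uniqueness of nonforking extensions, this gives the following statement (see [18]). It is trivial for finite $M$.

- **(F5)** The closed sets form a modular lattice, with $X\wedge X'=X\cap X'$ and $X\vee X'=\mathrm{acl}(X\cup X')$. Chains below a closed set are finite. For closed $Z\subseteq X$, call a tuple $e$ *independent* if $\mathrm{acl}(Z\cup e)\cap X=Z$. Every tuple has an independent conjugate over $Z$. Independent tuples that are conjugate over $Z$ are conjugate over $X$.

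The group $\Gamma$ acts on $M^{eq}$. Let $\mathrm{supp}(X)$ be the union of the supports of the elements of $X$. Then $\mathrm{supp}(\mathrm{acl}(A))=\mathrm{supp}(A)$, since any further location would give an infinite orbit over $A$. So the support of a join is the union of the supports.

**Definition 7.** A *cross* of a view is an element $m\in M$ such that $\mathrm{acl}(m)$ contains two incomparable closed sets.

### 6.1 Undecidability

**Proposition 2.** *Suppose that $\mathcal P$ locates and has a pointer, or that some admissible view has a cross. Then infinite satisfiability for $\mathsf{QF}(\mathcal P)$ is undecidable, and some formula has no first-order equivalent in $\mathbb L$.*

*Proof. Pointers.* Take $F_0$ from Lemma 8 and $F$ from Lemma 6, and put $V=\mathbb L\setminus(F_0\cup F)$. Call a heap *proper* if all its cells have their address and a target in $V$. Mapping addresses to targets turns a proper heap into a one-field heap over $V$. This map is onto, preserves domains, and commutes with disjoint union.

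So a sentence of $\mathsf{SL}^1$ translates into $\mathsf{QF}^+$. We relativize quantifiers to $V$, read points-to atoms through targets, and require the initial heap and all extensions to be proper. The parameters $m,n$ of Lemma 6 do not depend on $F$, and that lemma gives an equisatisfiable ground formula. Satisfiability for $\mathsf{SL}^1$ is undecidable [2].

Moreover, $\mathsf{SL}^1$ expresses the existence of a cycle: some nonempty subheap has all its fields allocated. The heaps built in Lemma 8 are first-order interpretable in the graphs that they code. By (F4), the translation of this sentence is not first-order.

*Crosses.* Let $\mathrm{acl}(e)$ and $\mathrm{acl}(f)$ be incomparable subsets of $\mathrm{acl}(m)$, with meet $Z$. Choose $e_1,f_1,e_2,f_2,\dots$, conjugate over $Z$ to $e$ and $f$ respectively, each independent over $Z$ from all earlier ones. By (F5), each pair $(e_i,f_j)$ is conjugate to $(e,f)$.

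The $e_i$ are distinct, so they have infinitely many supports, of bounded size. By the sunflower lemma, we may assume that these supports consist of a common kernel and disjoint nonempty petals. The same holds for the $f_j$. Choose $i$ whose petal avoids the kernel of the second family, and then $j$ whose petal avoids $\mathrm{supp}(e_i)$. After conjugating $m$, we may therefore assume that there are locations
$$a\in\mathrm{supp}(e)\setminus\mathrm{supp}(f),\qquad d\in\mathrm{supp}(f)\setminus\mathrm{supp}(e).$$

Let $m_{ij}$ be $m$ with $a,d$ renamed to fresh locations $a_i,d_j$. The meet $\mathrm{acl}(m_{00})\wedge\mathrm{acl}(m_{11})$ consists of the elements of $\mathrm{acl}(m_{00})$ whose support avoids $a_0$ and $d_0$. The meet $\mathrm{acl}(m_{00})\wedge\mathrm{acl}(m_{01})$ contains these and also the renamed copy of $e$. Both meets are finite in the sort of $e$, so $m_{00}m_{01}\not\sim m_{00}m_{11}$. Likewise $m_{00}m_{10}\not\sim m_{00}m_{11}$.

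Let $R$ be the complement of the class of $m_{00}m_{11}$. Represent each edge $(i,j)$ of a bipartite graph by a cell of class $m_{ij}$, all obtained by renaming one cell. Then $\mathcal G(h)$ is the line graph of that bipartite graph.

Such line graphs interpret all finite graphs. Given a graph, subdivide each edge and attach three pendant edges to each original vertex. In the line graph, two elements belong to the same original vertex iff they are equal or lie in a common triangle. Two original vertices are adjacent iff they own adjacent elements. Undecidability follows from Lemma 9 and (F4).

Finally, the formula "some nonempty subheap has a 2-regular graph $\mathcal G$" separates the codes of paths from the codes of a path together with an even cycle. By (F4), it is not first-order. ∎

### 6.2 Unravelling

**Lemma 12.** *The lattice of closed sets is distributive.*

*Proof.* A modular lattice that is not distributive contains distinct $X_1,X_2,X_3$ with equal pairwise meets $Z$ and equal pairwise joins. Put $V_0=X_2$ and $V_{t+1}=V_t\vee H_t$, where $H_t$ is a conjugate of $X_1$ over $Z$ with $H_t\wedge V_t=Z$. Let $\mathcal S_t$ be the set of conjugates of $X_2$ or $X_3$ over $Z$ that are contained in $V_t$.

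Let $X\in\mathcal S_t$. By (F5), the pair $(X,H_t)$ is conjugate over $Z$ to $(X_2,X_1)$ or $(X_3,X_1)$. So there is $X'\in\mathcal S_{t+1}$ with
$$X\vee H_t=X'\vee H_t=X\vee X'.$$
We have $X'\not\subseteq V_t$, since otherwise $H_t\subseteq V_t$. By modularity, $X=(X'\vee H_t)\wedge V_t$, so $X'$ determines $X$. Hence $|\mathcal S_t|\ge2^t$.

However, each member of $\mathcal S_t$ is generated by an element of one of two fixed sorts, supported in $\mathrm{supp}(V_t)$. This set has size $O(t)$, so there are only polynomially many such elements. ∎

**Lemma 13.** *Let $\mathbf m,\mathbf n$ be tuples over $M$, and let $\pi$ exchange $a\notin K$ with a fresh location $a'$. If $a\notin\mathrm{supp}(\mathrm{acl}(m)\wedge\mathrm{acl}(n))$ for all $m\in\mathbf m$ and $n\in\mathbf n$, then $\mathbf m\,\mathbf n\sim(\pi\mathbf m)\,\mathbf n$.*

*Proof.* Put $Z=\mathrm{acl}(\mathbf m)\wedge\mathrm{acl}(\mathbf n)$. By distributivity, $a\notin\mathrm{supp}(Z)$, so $\pi$ fixes $Z$. An element of $\mathrm{acl}(\pi\mathbf m)\wedge\mathrm{acl}(\mathbf n)$ has neither $a$ nor $a'$ in its support. It is therefore fixed by $\pi$ and lies in $Z$. By (F5), $\mathbf m$ and $\pi\mathbf m$ are conjugate over $\mathrm{acl}(\mathbf n)$. ∎

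Suppose that the view has no cross. For $a\in\mathrm{supp}(m)$, let $\nu(m,a)$ be the least closed subset of $\mathrm{acl}(m)$ whose support contains $a$.

Given $m_1,\dots,m_n$, call the pairs $(\nu(m_i,a),a)$ *sites*, and assign a distinct fresh location to each site. For a set $Q$ of sites, let $\rho_i$ rename each $a$ with $(\nu(m_i,a),a)\in Q$ to the location of that site. Put $m_i^Q=\rho_im_i$.

**Lemma 14.** *If the view has no cross, then $m_1\cdots m_n\sim m_1^Q\cdots m_n^Q$ for every $Q$.*

*Proof.* We add one site $(X,a)$ to $Q$ at a time. This renames $a$ in those $m_i^Q$ for which $\nu(m_i,a)=X$. We check the hypothesis of Lemma 13.

Let $m_i^Q$ be such an element and $m_j^Q$ one of the others. Suppose that $a$ lies in the support of $\mathrm{acl}(m_i^Q)\wedge\mathrm{acl}(m_j^Q)$. Then $\nu(m_i^Q,a)=\nu(m_j^Q,a)$, since both are the least closed subset of this meet with $a$ in its support. That is, $\rho_iX=\rho_j\,\nu(m_j,a)$. Both renamings are undone by the same map, which sends the location of each site back to its second component. So $X=\nu(m_j,a)$, a contradiction. ∎

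**Definition 8.** Let $g,h$ be disjoint heaps and $K$ a finite set. Call a location of $g$ *new* if it is outside $K\cup\mathrm{loc}(h)$. Then $g$ is a *$K$-shallow extension* of $h$ if its new locations can be arranged in a forest, with at most one *host* cell of $h$ for each tree, such that each cell $c$ of $g$ either has all its locations in $K$ or satisfies both conditions below:

- the address of $c$ is a leaf, and the new locations of $c$ are exactly those on the branch to this leaf;
- the other locations of $c$ lie in $K$ or in the host of that tree.

We call $\mathcal P$ *shallow* if, for all $N$ and all disjoint $h,g$, there is a $K$-shallow extension $g^*$ of $h$ with $hg\equiv hg^*$, where $N\subseteq K$ and $|K|\le(k+1)^2|N|$.

Branches of such a forest have at most $k+1$ nodes.

**Lemma 15.** *If, for every $N$, every heap is fitted by a view without crosses, then $\mathcal P$ is shallow.*

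*Proof.* Take such a view for $h\uplus g$, and let $m_1,\dots,m_n$ be the classes of its ordinary cells. The closed subsets of the sets $\mathrm{acl}(m_i)$ form a tree under inclusion. Call one *old* if it lies in $\mathrm{acl}(m_i)$ for a cell of $h$. The old sets form an initial part of the tree.

Let $Q$ consist of the sites whose closed set is not old. Then $m_i^Q=m_i$ for the cells of $h$. Let $g^*$ consist of $g|_J$ and of a member of $m_i^Q$ for each ordinary cell of $g$. By Lemma 2 and renaming, we can choose this member so that its address, and all its locations outside $K\cup\mathrm{supp}(m_i^Q)$, are fresh and private to it. By Lemma 14 and (V4), $hg\equiv hg^*$.

To obtain the forest, replace each set $X$ that is not old by a path through the locations of its sites $(X,a)$. For each new cell, continue from $\mathrm{acl}(m_i)$ through its private locations, ending at its address. If $\mathrm{acl}(m_i)$ is old, this path is a tree by itself.

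The locations that a new cell retains outside $K$ form the support of the largest old subset of $\mathrm{acl}(m_i)$, if there is one. This subset is the same throughout a tree, and its support lies in one cell of $h$. That cell is the host. ∎

### 6.3 Shallow Predicates

**Theorem 2.** *Let $k\ge1$ and let $\mathcal P$ be a fixed finite set of MSO-definable heap predicates. The following are equivalent:*

1. *infinite satisfiability for $\mathsf{QF}(\mathcal P)$ is decidable;*
2. *in the infinite universe, every formula is equivalent to a first-order formula;*
3. *$\mathcal P$ is shallow.*

*Proof.* By Proposition 2, each of (1) and (2) implies that admissible views exist and have no crosses. By Lemma 15, each therefore implies (3).

*(3) implies (1).* Let $\varphi$ be ground, with names in $N$ and septractions nested to depth $w$. Identify $\mathbb L$ with $T_d$, where $d=(k+1)(w+1)$. Call a heap *$(K,e)$-vertical* if each of its cells either lies inside $K$, or has an address of length at most $e$ and fields that are prefixes of this address or members of $K$. Such a heap is described by $|K|$ nodes and finitely many finite sets of addresses.

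Let $h$ be $(K,e)$-vertical and let $g^*$ be a $K'$-shallow extension of it. Rename the new locations so that each tree occupies unused nodes directly below the address of its host. If there is no host, or the host lies inside $K$, use the root of $T_d$ instead. Then $h\uplus g^*$ is $(K\cup K',e+k+1)$-vertical.

By (3) and Lemma 1, septractions may be restricted to such extensions. So the truth of $\varphi$ on $(K,k+1)$-vertical heaps, for a given bound on $|K|$, is expressed by a computable weak MSO formula over $T_d$. Applying (3) to the empty heap shows that these heaps suffice for satisfiability. Decidability follows from (F2).

*(1) implies (2).* Fix an admissible view on $(J,E)$, which has no cross. For $h$ with $h|_J=E$, let $h^\sharp$ be the heap that the proof of Lemma 15 builds from the pair $(\emptyset,h)$. Choose representatives by one fixed rule for each equality pattern over $K$. Then $h$ and $h^\sharp$ agree on $\varphi$.

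The support of the class of a cell depends only on its equality pattern over $K$. Likewise, whether two cells share a site depends only on their joint pattern. Hence $h^\sharp$ is first-order interpretable in $h$.

It remains to define $\varphi$ on the $K$-shallow extensions of the empty heap. The forest can be recovered in MSO. We guess the depth of each new location, take as its parent a location of the preceding depth that occurs in a common cell, and check Definition 8. Embed this forest in $T_d$, with the members of $K$ as additional trees of one node. By the previous part and (F2), $\varphi$ is MSO-definable on these heaps. They have bounded tree-depth, so (F3) gives a first-order definition.

Up to permutations that fix $N$, there are finitely many admissible pairs $(J,E)$ with $|J|\le(k+1)|N|$. We quantify $K\setminus N$ existentially, assert $h|_J=E$, and take the disjunction over these pairs. ∎

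If $\mathcal P$ is flat, then by Lemma 10 every strong view has finite $M$, and hence no cross. So flat sets are shallow, by Lemma 15.

**Corollary 1.** *For MSO-definable $\mathcal P$, decidability of finite satisfiability implies decidability of infinite satisfiability.*

**Corollary 2.** *Let $P$ be a heap predicate, not necessarily MSO-definable, that has models with arbitrarily many cells. Suppose that in each model every cell is reachable from the arguments by following fields. Then finite and infinite satisfiability for $\mathsf{QF}(\{P\})$ are both undecidable.*

*Proof.* Otherwise $\{P\}$ is shallow, by Propositions 1 and 2 and Lemma 15. Then $P$ has arbitrarily large models that are $K$-shallow extensions of the empty heap, where $K$ has bounded size and contains the arguments. In such a model, only cells with an address in $K$ are reachable from the arguments. ∎

This covers lists, doubly-linked lists and trees. The next example shows that the converse of Corollary 1 fails.

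**Example.** For a nonempty set $I$ of fields, let $\mathsf{key}_I$ say that no two cells agree on all fields in $I$. Let $\mathcal P=\{\mathsf{key}_I\mid I\in\mathcal I\}$ with $\mathcal I\ne\emptyset$.

*Finite satisfiability is undecidable.* Two cells that differ on some $I\in\mathcal I$ are separated by a third cell that agrees with one of them. So $\mathcal P$ is not flat.

*Infinite satisfiability is decidable iff $\mathcal I$ is a chain under inclusion.* Suppose first that $I,I'$ are incomparable. Code an edge $(a,d)$ of a bipartite graph by a cell with $a$ in the fields $I\setminus I'$, with $d$ in the fields $I'\setminus I$, and with a constant elsewhere. Then $\mathsf{key}_I*\mathsf{key}_{I'}$ says that the edges can be assigned injectively to endpoints. This means that each component has at most one cycle, which is not first-order, by locality [15].

Suppose now that $\mathcal I$ is a chain. Given $h$ and $g$, keep the cells at $N$ and give every other cell of $g$ a new address. For its $i$-th field, let $I$ be the least member of $\mathcal I$ that contains $i$, and proceed as follows.

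- Keep the field if the projection of the cell on $I$ consists of names, or is shared with a cell of $h$ or a cell at $N$.
- Otherwise, use a new location determined by $i$ and this projection.
- If there is no such $I$, use a private new location.

The result is a $K$-shallow extension, where $K$ consists of $N$ and the locations of the cells at $N$. It preserves agreement on each $I\in\mathcal I$, the projections that consist of names, the addresses in $N$, and the ground points-to atoms. A correspondence with these properties extends to any further cell, by using fresh locations for new projections. So it implies $\equiv$, and $\mathcal P$ is shallow. ∎

## 7 Conclusions and Future Work

We have characterized the decidable extensions of quantifier-free $\mathsf{SL}^k$ by finitely many MSO-definable predicates. In both finite and infinite universes, they are exactly those from which the separating connectives can be eliminated. With finite universes, all of them are PSPACE-complete and can be expressed in $\mathsf{BSR}(\mathsf{SL}^k)$. The infinite universe also tolerates comparisons between the contents of cells, provided that these comparisons are nested.

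The criteria are semantic. We give no algorithm that tests them for a given set of predicates, and no complexity bound for the decidable cases over the infinite universe. Both questions are left for future work, as is the extension to locations that carry an order or arithmetic.

## References

1. J. T. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. *Notre Dame Journal of Formal Logic* 26, 1985.
2. R. Brochenin, S. Demri and É. Lozes. On the almighty wand. *Information and Computation* 211, 2012.
3. C. Calcagno, H. Yang and P. W. O'Hearn. Computability and complexity results for a spatial assertion language for data structures. *FSTTCS*, 2001.
4. G. Cherlin, L. Harrington and A. H. Lachlan. $\aleph_0$-categorical, $\aleph_0$-stable structures. *Annals of Pure and Applied Logic* 28, 1985.
5. S. Demri, D. Galmiche, D. Larchey-Wendling and D. Méry. Separation logic with one quantified variable. *CSR*, 2014.
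6. S. Demri, É. Lozes and A. Mansutti. The effects of adding reachability predicates in propositional separation logic. arXiv:1810.05410, 2018.
7. M. Echenim, R. Iosif and N. Peltier. On the expressive completeness of Bernays-Schönfinkel-Ramsey separation logic. arXiv:1802.00195, 2018.
8. M. Echenim, R. Iosif and N. Peltier. The complexity of prenex separation logic with one selector. arXiv:1804.03556, 2018.
9. K. Eickmeyer, M. Elberfeld and F. Harwath. Succinctness of order-invariant logics on depth-bounded structures. *ACM Transactions on Computational Logic* 18, 2017.
10. M. Elberfeld, M. Grohe and T. Tantau. Where first-order and monadic second-order logic coincide. *ACM Transactions on Computational Logic* 17, 2016.
11. R. Iosif, A. Rogalewicz and J. Šimáček. The tree width of separation logic with recursive definitions. *CADE*, 2013.
12. S. Ishtiaq and P. W. O'Hearn. BI as an assertion language for mutable data structures. *POPL*, 2001.
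13. A. H. Lachlan. Structures coordinatized by indiscernible sets. *Annals of Pure and Applied Logic* 34, 1987.
14. A. H. Lachlan. $\aleph_0$-categorical tree-decomposable structures. *Journal of Symbolic Logic* 57, 1992.
15. L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
16. É. Lozes. *Expressivité des logiques spatiales*. PhD thesis, ENS Lyon, 2004.
17. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
18. A. Pillay. *Geometric Stability Theory*. Oxford University Press, 1996.
19. A. M. Pitts. *Nominal Sets*. Cambridge University Press, 2013.
20. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.
21. J. C. Reynolds. Separation logic: a logic for shared mutable data structures. *LICS*, 2002.
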